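# Optimal Distributed Online Prediction Against an Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batching lets a network of processors predict as well as a single fast processor while communicating rarely, provided that the inputs are i.i.d. On arbitrary input sequences, batches of size $b$ inflate the regret by a factor of $\sqrt b$, and this is unavoidable for deterministic algorithms. We show that one additional network operation per batch, made at a random time, removes this factor. For any fixed sequence of $m$ smooth convex losses, our algorithm has expected regret $DG\sqrt m+\tilde O(b)$, where $DG\sqrt m$ is the serial minimax regret. For strongly convex losses, $O(\log^3 m)$ network operations suffice for logarithmic expected regret. We account for latency with the optimal leading constant, and we prove lower bounds that match our trade-off for convex losses up to logarithmic factors. Finally, we determine the exact high-dimensional minimax regret of every asynchronous network whose message schedule is known.

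## 1. Introduction

When inputs arrive faster than one processor can handle them, an online predictor must be spread over many nodes, and these nodes cannot confer after every input. Dekel, Gilad-Bachrach, Shamir and Xiao (2012) showed that this costs asymptotically nothing if the inputs are i.i.d. and the loss is smooth. Their *distributed mini-batch* (DMB) algorithm communicates once per $b$ inputs and has regret $O(\sqrt m+b)$. Real streams contain bursts, drifts and duplicates, and those authors posed the extension to adversarial inputs as an open challenge. This paper takes up that challenge.

We begin with the prediction problem. An adversary who knows our algorithm, but not its random bits, fixes inputs $z_1,\dots,z_m$ in advance. We predict $w_i$ and then suffer the loss $f_i(w_i)$, where $f_i=f(\cdot,z_i)$. The regret is
$$
R(m)=\sum_{i=1}^m f_i(w_i)-\min_{u\in W}\sum_{i=1}^m f_i(u).
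$$
Here $W\subset\mathbb R^n$ is a convex body contained in the Euclidean ball of radius $D$ about the origin. Each $f_i$ is convex, its gradient has norm at most $G$ on $W$, and it is $L$-smooth, meaning that its gradient is $L$-Lipschitz.

The inputs are divided among $k$ nodes. Each input carries its index, and the nodes share a random seed. As in DMB, the only network operation is the *vector-sum*, in which every node contributes a vector and every node receives the total. A vector-sum started after input $i$ can be used from input $i+\mu+1$ on. We call $\mu$ the latency.

There are two natural reference points. If we can afford a vector-sum after every input, then the minimax regret of a large network is $DG\sqrt{(\mu+1)m}$. The factor $\sqrt{\mu+1}$ is the known price of delay against an adversary (Weinberger and Ordentlich, 2002; Langford et al., 2009), so the independence from latency that DMB enjoys cannot be retained. If instead we run DMB, the adversary can repeat one input throughout each batch, and the regret grows to order $\sqrt{mb}$. Lower bounds of this order are known for fixed communication times (Wan et al., 2022). They suggest that optimal regret requires a number of vector-sums proportional to $m$.

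We show that about $\sqrt m$ vector-sums are enough. Our *probed mini-batch* algorithm adds to DMB one randomly timed vector-sum per batch. It has the following properties.

- It uses the serial update rule as a black box, and it computes one gradient per input.
- Its expected regret is $(1+o(1))DG\sqrt{(\mu+1)m}$ whenever $b=o(\sqrt m/\log^2 m)$. On a Euclidean ball, no term of the bound depends on the dimension.
- For $\lambda$-strongly convex losses, it has logarithmic expected regret with $O((L/\lambda)\log^3m)$ vector-sums in total. Here the predictions may lie slightly outside $W$.
- It is nearly optimal for every $b$. Take $D=G=1$ and $L\ge1$, with many nodes and a high-dimensional ball. Up to a factor of $O(\log^2 m)$, the minimax regret with $m/b$ vector-sums is
$$
\sqrt{(\mu+1)m}+\min\{Lb,\ \sqrt{mb}\}. \tag{1}
$$

The key observation is that mini-batching is harmful only when the gradients within a batch are correlated, and that correlation can be exploited. Suppose the nodes learn the gradient sum of a randomly chosen recent interval, and briefly move their prediction against it. In expectation, they win back what the batch lost. Smoothness bounds the cost of this move, and we pay for that cost by moving slightly further on shorter intervals.

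Section 2 states the property that we need from a serial update rule. Section 3 analyzes probed mini-batches without latency, and Section 4 presents the distributed algorithm. Section 5 proves lower bounds, and Section 6 treats asynchronous networks. We discuss earlier work in Section 7 and open questions in Section 8.

## 2. Second-Order Bounds for Serial Algorithms

Divide the inputs into consecutive batches $B_1,B_2,\dots$ of sizes $b_1,b_2,\dots$, and let $m_j=b_1+\dots+b_j$, with $m_0=0$. At the start of batch $j$, a deterministic update rule chooses an *anchor* $v_j\in W$. At the end of the batch, it receives
$$
\hat g_j=\sum_{i\in B_j}g_i,\qquad\text{where } g_i=\nabla f_i(v_j).
$$
We say that the rule has a *second-order bound* $\psi$ if it supplies with each anchor a number $\alpha_j>0$ and a symmetric matrix $0\preceq A_j\preceq I$, such that for all $u\in W$,
$$
\sum_j\sum_{i\in B_j}\bigl(f_i(v_j)-f_i(u)\bigr)\le\psi+\sum_j\frac{\langle\hat g_j,A_j\hat g_j\rangle}{2\alpha_j}. \tag{2}
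$$

### 2.1 Two Update Rules

Both of our examples follow from standard arguments, which we give in Appendix A. The first is projected gradient descent,
$$
v_1=\pi_W(0),\qquad v_{j+1}=\pi_W(v_j-\hat g_j/\alpha_j).
$$

**Theorem 1.** *Projected gradient descent satisfies (2) with $A_j=I$ in the following cases.*

*(a) If $\alpha_j=\alpha$ for all $j$, then $\psi=\alpha D^2/2$.*

*(b) If the losses are $\lambda$-strongly convex and $\alpha_j=\lambda m_j$, then $\psi=0$.*

Our algorithm perturbs the anchors, so we also want a rule that leaves room inside $W$. Let $\phi$ be a $\nu$-self-concordant barrier for $W$. A ball has one with $\nu=1$, and every convex body has one with $\nu=O(n)$ (Nesterov and Nemirovskii, 1994). For $\alpha,\kappa>0$, consider the dual averaging rule
$$
v_j=\arg\min_w\Bigl\{\Bigl\langle\sum_{l<j}\hat g_l,w\Bigr\rangle+\frac\alpha2\|w\|^2+\kappa\phi(w)\Bigr\},
\qquad
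A_j=\alpha\Bigl(\alpha I+\frac\kappa2\nabla^2\phi(v_j)\Bigr)^{-1}. \tag{3}
$$

**Theorem 2.** *If $b_jG\le\sqrt{2\alpha\kappa}$ for all $j$, then rule (3) satisfies (2) with $\alpha_j=\alpha$ and*
$$
\psi=\alpha D^2/2+\kappa\nu\ln m+2DG.
$$
*Moreover, $v_j-A_jg/\alpha\in W$ whenever $\|g\|<\sqrt{2\alpha\kappa}$.*

### 2.2 Analyzing the Plain Mini-Batch Solution

Suppose that we predict $v_j$ throughout batch $j$, and that all batches have size $b$. Since $\|\hat g_j\|\le bG$, Theorem 1(a) gives
$$
R(m)\le\frac{\alpha D^2}2+\frac{mbG^2}{2\alpha},
$$
which is $DG\sqrt{mb}$ for the best $\alpha$. To recover the serial bound, we must replace $\|\sum_i g_i\|^2$ by $\sum_i\|g_i\|^2$. For independent noise, the cross terms vanish in expectation. For arbitrary inputs, the algorithm has to cancel them itself.

## 3. Serial Online Prediction using Probed Mini-Batches

Consider a batch of size $b=2^H$, with anchor $v$ and parameters $\alpha$ and $A$. For $h=0,\dots,H$, cut the batch into $b/2^h$ consecutive intervals of length $2^h$, which we call the intervals of *level* $h$. We write $J^-$ and $J^+$ for the first and second halves of an interval $J$, and we let $g(J)=\sum_{i\in J}g_i$. Define
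$$
\beta_h=\alpha-(H-h)\frac{LbH}{2},\qquad q_h=\frac{2^h}{bH}.
$$

> **Algorithm 1: one probed mini-batch.**
>
> 1. Draw $h$ uniformly from $\{1,\dots,H\}$, and draw $J$ uniformly from the intervals of level $h$.
> 2. On the inputs in $J^+$, predict $v-\dfrac{A\,g(J^-)}{\beta_hq_h}$. On all other inputs, predict $v$.
> 3. After each input $i$, compute $g_i=\nabla f_i(v)$.
> 4. At the end of the batch, pass the sum of these gradients to the update rule.

We call $g(J^-)$ the *probe*. A given interval of level $h$ is drawn with probability $q_h$. If $b=1$, there is no probe and we predict $v$.

Every gradient is taken at the anchor, even when the prediction is perturbed. Hence the anchors and gradients do not depend on the random bits.

**Theorem 3.** *Suppose that the update rule satisfies (2), that $b_j=2^{H_j}$, and that $2\alpha_j>Lb_jH_j^2$. If the losses are $L$-smooth on a convex set containing $W$ and all possible predictions, then Algorithm 1 satisfies*
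$$
\mathbb E[R(m)]\le\psi+\sum_j\frac{\sum_{i\in B_j}\|g_i\|^2}{2\alpha_j-Lb_jH_j^2}.
$$

The cross terms are gone. The only cost is that $\alpha_j$ is reduced by $Lb_jH_j^2/2$.

**Proof.** Fix a batch with $b\ge2$, and write its predictions as $w_i=v+\Delta_i$. By smoothness,
$$
f_i(w_i)\le f_i(v)+\langle g_i,\Delta_i\rangle+\frac L2\|\Delta_i\|^2. \tag{4}
$$
Let $Q_h$ be the sum of $\langle g(J),Ag(J)\rangle$ over the intervals $J$ of level $h$. Expanding $g(J)=g(J^-)+g(J^+)$ gives
$$
Q_h-Q_{h-1}=2\sum_{J\text{ of level }h}\langle g(J^+),Ag(J^-)\rangle.
$$
The gradients are deterministic, so
$$
\mathbb E\sum_i\langle g_i,\Delta_i\rangle=-\sum_{h=1}^H\frac{Q_h-Q_{h-1}}{2\beta_h}. \tag{5}
$$

Next we bound the quadratic term. Since $\|Ag\|^2\le\langle g,Ag\rangle$ and $2^{h-1}/q_h=bH/2$,
$$
\mathbb E\sum_i\|\Delta_i\|^2
=\sum_{h=1}^H\ \sum_{J\text{ of level }h}\frac{2^{h-1}\|Ag(J^-)\|^2}{q_h\beta_h^2}
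\le\frac{bH}2\sum_{h=1}^H\frac{Q_{h-1}}{\beta_h^2}.
$$
We have $LbH/2=\beta_h-\beta_{h-1}$ and $\beta_h\ge\beta_{h-1}>0$. Therefore
$$
\frac L2\,\mathbb E\sum_i\|\Delta_i\|^2\le\sum_{h=1}^H\Bigl(\frac1{\beta_{h-1}}-\frac1{\beta_h}\Bigr)\frac{Q_{h-1}}2. \tag{6}
$$
The sum of (5) and (6) telescopes:
$$
\mathbb E\sum_i\Bigl(\langle g_i,\Delta_i\rangle+\frac L2\|\Delta_i\|^2\Bigr)
\le\sum_{h=1}^H\Bigl(\frac{Q_{h-1}}{2\beta_{h-1}}-\frac{Q_h}{2\beta_h}\Bigr)
=\frac{Q_0}{2\beta_0}-\frac{Q_H}{2\alpha}. \tag{7}
$$
This also holds for $b=1$, where both sides vanish.

The term $Q_H/(2\alpha)$ is exactly the contribution of this batch to the right side of (2). Also, $Q_0\le\sum_i\|g_i\|^2$ and $2\beta_0=2\alpha-LbH^2$. Summing (4) and (7) over the batches and applying (2) completes the proof. ∎

### 3.1 Convex Losses

If predictions outside $W$ are allowed, Theorem 1(a) with $\alpha=G\sqrt m/D+LbH^2/2$ immediately gives
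$$
\mathbb E[R(m)]\le DG\sqrt m+\tfrac14D^2LbH^2.
$$
The barrier rule gives a similar bound with all predictions in $W$.

**Theorem 4.** *Let $b=2^H$ divide $m$. With a suitable update rule, Algorithm 1 predicts only points of $W$, and*
$$
\mathbb E[R(m)]\le DG\sqrt m+\tfrac12D^2LbH^2+DGbH\sqrt{2\nu\ln m}+2DG. \tag{8}
$$

**Proof.** For $b=1$, use Theorem 1(a). Otherwise let $M=m+2\nu(bH)^2\ln m$, and use rule (3) with
$$
\beta_0=\frac{G\sqrt M}D,\qquad\alpha=\beta_0+\frac{LbH^2}2,\qquad\kappa=\frac{\alpha(bHG)^2}{\beta_0^2}.
$$
Then $\sqrt{2\alpha\kappa}=\sqrt2\,(\alpha/\beta_0)\,bHG\ge bG$, so Theorem 2 applies.

Each perturbed prediction has the form $v-Ag/\alpha$, where $g=\alpha g(J^-)/(\beta_hq_h)$. Since
$$
\|g\|\le\frac{\alpha}{\beta_0}\cdot\frac{bHG}2<\sqrt{2\alpha\kappa},
$$
the prediction lies in $W$.

Finally, $\kappa\nu\ln m=\alpha D^2(M-m)/(2M)$. Theorem 3 therefore gives
$$
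\mathbb E[R(m)]\le\alpha D^2\Bigl(1-\frac m{2M}\Bigr)+\frac{mG^2}{2\beta_0}+2DG
\le DG\sqrt M+\tfrac12D^2LbH^2+2DG.
$$
This implies (8). ∎

The method is not confined to Euclidean geometry. The proof of Theorem 3 works for any norm in which the losses are smooth and $\|Ag\|^2\le\langle g,Ag\rangle$, with gradients measured in the dual norm.

For example, take the simplex with the $\ell_1$ norm. Let $v_j\propto\exp(-\sum_{l<j}\hat g_l/(2\alpha))$ and $A_j=\operatorname{diag}(v_j)-v_jv_j^\top$. The usual variance bound for exponential weights gives (2) with $\psi=2\alpha\ln n$, provided that $\alpha\ge bG$. The predictions stay in the simplex if $\beta_0\ge bHG$. Taking $\beta_0=\frac G2\sqrt{m/\ln n}+bHG$ yields
$$
\mathbb E[R(m)]\le2G\sqrt{m\ln n}+(2G+LH)\,bH\ln n.
$$

### 3.2 Strongly Convex Losses

Under strong convexity, $\alpha_j$ grows linearly with the number of inputs. The batches can then grow almost geometrically.

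**Theorem 5.** *Suppose that the losses are $\lambda$-strongly convex and $L$-smooth on $\mathbb R^n$, with gradients bounded by $G$ on $W$. Let $m\ge2$ and $0<\epsilon\le1/2$. There is a choice of $O\bigl(\frac L{\epsilon\lambda}\log^3m\bigr)$ batches for which Algorithm 1 satisfies*
$$
\mathbb E[R(m)]\le\frac{G^2(1+\ln m)}{2(1-\epsilon)\lambda}.
$$
*All predictions are within distance $2\epsilon G/L$ of $W$.*

Up to the factor $1/(1-\epsilon)$, this is the bound of Hazan et al. (2007) for an algorithm that updates after every input.

**Proof.** Use the rule of Theorem 1(b). Let $b_j$ be the largest power of two that satisfies
$$
b_j\le m-m_{j-1}\qquad\text{and}\qquad Lb_j\log_2^2b_j\le2\epsilon\lambda m_{j-1}.
$$
The value $b_j=1$ always qualifies. We have $2\alpha_j-Lb_jH_j^2\ge2(1-\epsilon)\lambda m_j$, and $\sum_jb_j/m_j\le\sum_{i\le m}1/i\le1+\ln m$. The regret bound now follows from Theorem 3. Each perturbation has norm at most $b_jH_jG/(2(1-\epsilon)\lambda m_j)\le2\epsilon G/L$.

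It remains to count the batches. The size $2b_j$ violates one of the two conditions. If it violates the first, then batch $j$ contains more than half of the remaining inputs, and this happens $O(\log m)$ times. Otherwise $m_j\ge m_{j-1}\bigl(1+\epsilon\lambda/(L\log_2^2m)\bigr)$, and this happens $O\bigl(\frac L{\epsilon\lambda}\log^3m\bigr)$ times. ∎

## 4. Distributed Probed Mini-Batches

When $\mu=0$, Algorithm 1 distributes directly. Every node draws the same interval $J$ from the shared seed. It keeps two accumulators, one for its gradients in $J^-$ and one for its gradients in the whole batch. The nodes sum the first accumulator when $J^-$ ends and the second when the batch ends. Thus a batch costs at most two vector-sums.

To handle latency, we group the inputs into short blocks and interlace several instances.

> **Algorithm 2: distributed probed mini-batches.** The parameters are powers of two $\ell\le b$. Let $c=1+\lceil\mu/\ell\rceil$.
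>
> 1. Cut the stream into blocks of $\ell$ inputs, and assign the blocks cyclically to $c$ instances of Algorithm 1.
> 2. Each instance treats the total loss of a block as one loss, and uses batches of $b/\ell$ blocks.
> 3. Each instance obtains its probe and its batch gradient by vector-sums. These complete while the other instances are predicting.

We assume that $cb$ divides $m$. Otherwise, we pad the stream with zero losses.

**Theorem 6.** *For every input sequence and every assignment of inputs to nodes, Algorithm 2 performs at most $2m/b$ vector-sums and predicts only points of $W$. With $H=\log_2(b/\ell)$, it satisfies*
$$
\mathbb E[R(m)]\le DG\sqrt{c\ell m}+c\Bigl(\tfrac12D^2LbH^2+DGbH\sqrt{2\nu\ln m}+2DG\ell\Bigr).
$$
*In particular, let $\ell=1$ and $b=o(\sqrt m/\log^2m)$, with the other parameters fixed. Then*
$$
\mathbb E[R(m)]\le DG\sqrt{(\mu+1)m}+o(\sqrt m).
$$

The last statement covers $b=m^\rho$ for every $\rho<1/2$. This is the whole range of exponents that Dekel et al. (2012) obtained for i.i.d. inputs.

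**Proof.** Two consecutive blocks of one instance are separated by $(c-1)\ell\ge\mu$ inputs. Each instance therefore runs as if there were no latency. It sees $m/(c\ell)$ losses, which are $\ell L$-smooth and have gradients bounded by $\ell G$. By Theorem 4 with batch size $b/\ell$, its expected regret is at most
$$
D\ell G\sqrt{m/(c\ell)}+\tfrac12D^2LbH^2+DGbH\sqrt{2\nu\ln m}+2DG\ell.
$$
The total regret is at most the sum of the regrets of the $c$ instances. There are $m/b$ batches in all. ∎

Two other choices of $\ell$ give the upper bound in (1). Taking $\ell=b$ disables the probes and gives regret $O(\sqrt{(b+\mu)m})$. If $b>\mu$, we can instead take $\ell$ to be the smallest power of two that is at least $\max\{\mu,1\}$. Then $c\le2$, and the regret on the unit ball is $O(\sqrt{(\mu+1)m}+Lb\log^2m)$.

The same interlacing applies to Theorem 5. With blocks of $\max\{\mu,1\}$ inputs and at most two instances, it gives expected regret $O((\mu+1)(G^2/\lambda)\log m)$ using $O((L/\lambda)\log^3m)$ vector-sums.

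All nodes can compute the prediction for every index. Theorem 6 therefore also covers the model in which each node receives one input per time step and is evaluated on the inputs of *all* nodes. Suppose that there are $T$ steps and that a vector-sum takes $\tau$ steps. Treating each step as a single loss, we obtain expected regret $(1+o(1))kDG\sqrt{(\tau+1)T}$ with $O(\sqrt T\log^3T)$ vector-sums. Plain mini-batching with this budget has regret of order $T^{3/4}$, up to logarithmic factors.

## 5. Lower Bounds

We prove lower bounds in a model that is more generous than the one our algorithm uses. Inputs are dealt to the nodes cyclically, and a node sees the entire loss function of each of its inputs. After any input, any node may call a *synchronization*, based on whatever it knows. After the latency $\mu$, this reveals to every node all inputs that preceded the call. There is no other communication.

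An algorithm has *budget* $S$ if it calls at most $S$ synchronizations in expectation on every sequence.

**Theorem 7.** *Let $D=G=1$ and $k\ge\max\{b,\mu+1\}$. Assume that $4$ divides $b$, and that $b$ and $\mu+1$ divide $m$. Unless stated otherwise, let $W$ be the unit ball in dimension $n\ge2m$. For every algorithm with budget $m/b$, the following hold.*

*(a) Some sequence of linear losses gives $\mathbb E[R(m)]\ge\sqrt{(\mu+1)m}$.*

*(b) Some sequence of $L$-smooth losses gives $\mathbb E[R(m)]\ge\min\{Lb/16,\ \sqrt{mb}/8\}$.*

*(c) If $W$ is the cube inscribed in the unit ball of dimension $4m/b$, then some sequence of affine losses gives $\mathbb E[R(m)]\ge\sqrt{mb}/4$.*

*(d) If the algorithm is deterministic, then some sequence of linear losses gives $R(m)\ge\sqrt{mb/2}$.*

Part (a) is the standard bound for delays. It shows that the leading constant in Theorem 6 is optimal, and together with (b) it gives the lower bound in (1). For large $L$, part (b) shows that a dimension-free result requires smoothness. Part (c) shows that the exponent of $\nu$ in Theorem 6 cannot be lowered. Part (d) shows that randomization is necessary.

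**Proof.** In (a)–(c) we use independent uniform signs $s_1,s_2,\dots$. A bound on the average over the signs implies the same bound for some fixed sequence. We write $w[j]$ for the $j$th coordinate of $w$.

(a) Cut the stream into segments of $\mu+1$ inputs, and use the loss $s_jw[j]$ in segment $j$. The inputs of a segment go to distinct nodes, and no information about $s_j$ reaches a node before it predicts. The expected loss is therefore zero. The best fixed point has loss $-(\mu+1)\sqrt{m/(\mu+1)}$.

(b) Cut the stream into $N=4m/b$ segments of $b/4$ inputs, and let $a=N^{-1/2}$. Let $\chi(t)=Lt^2/2$ for $|t|\le1/L$, and $\chi(t)=|t|-1/(2L)$ otherwise. In segment $j$, use the loss $\chi(w[j]-as_j)$. These losses are nonnegative, and they all vanish at the unit vector $a(s_1,\dots,s_N,0,\dots,0)$.

Condition on the random bits and on $s_1,\dots,s_{j-1}$. Call segment $j$ *quiet* if neither value of $s_j$ leads to a call during the segment. A segment that is not quiet contains a call with conditional probability at least $1/2$. So the expected number of quiet segments is at least $N-2m/b=N/2$.

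In a quiet segment, every prediction is the same for both signs. Since $\chi$ is even and convex, each prediction has expected loss at least $\chi(a)\ge\frac12\min\{La^2,a\}$. The expected regret is thus at least $(m/2)\chi(a)$, which gives the claim.

(c) Repeat the argument for (b) on $[-a,a]^N$, with the nonnegative losses $a-s_jw[j]$. Each prediction in a quiet segment now has expected loss $a$.

(d) We construct the sequence in epochs. At the start of an epoch, consider the predictions that would be made on the next $b$ inputs if no further synchronization were called. They are made by distinct nodes, so they are already determined. Choose a unit vector $g$ that is orthogonal to these predictions and to the vectors of all earlier epochs. Use the loss $\langle g,w\rangle$ until a synchronization is called or $b$ inputs have passed.

The algorithm has total loss zero, and there are at most $2m/b$ epochs. If their lengths are $t_1,t_2,\dots$, then the regret is
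$$
\Bigl(\sum_et_e^2\Bigr)^{1/2}\ge \frac{m}{\sqrt{2m/b}}=\sqrt{mb/2}.
$$
∎

## 6. Asynchronous Networks

So far, latency has been described by a single number. We now determine its price in a network with unequal loads, varying delays and temporary partitions. In this section, messages may have any size and the losses need not be smooth.

Write $j\prec i$ if information about input $j$ can reach the node that handles input $i$ before that node predicts. Since nodes can relay messages, this is a strict partial order. We assume that it is known in advance. Define
$$
V(\prec)=\max\Bigl\{\Bigl\|\sum_{i=1}^mx_i\Bigr\|:\ x_i\in\mathbb R^m,\ \|x_i\|\le1,\ \langle x_i,x_j\rangle=0\text{ whenever }j\prec i\Bigr\}.
$$
A single processor has $V=\sqrt m$. A uniform latency gives $V=\sqrt{(\mu+1)m}$ under the assumptions of Theorem 7. Isolated nodes with loads $N_1,\dots,N_k$ have $V=\sum_l\sqrt{N_l}$.

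**Theorem 8.** *For every order $\prec$ and every $W$, some deterministic algorithm guarantees $R(m)\le DG\,V(\prec)$. If $W$ is the ball of radius $D$, then the minimax expected regret tends to $DG\,V(\prec)$ as $n\to\infty$.*

**Proof.** Passing to Gram matrices, $V^2$ is the maximum of $\mathbf 1^\top\Sigma\mathbf 1$ over all $\Sigma\succeq0$ with $\Sigma_{ii}\le1$ and with $\Sigma_{ij}=0$ for distinct comparable $i,j$. This program is strictly feasible at $I/2$. By semidefinite duality, there is a symmetric matrix $Y$ such that
$$
Y\succeq\mathbf 1\mathbf 1^\top,\qquad\operatorname{tr}Y=V^2,\qquad Y_{ij}=0\ \text{ for distinct incomparable }i,j.
$$

Let $\eta=D/(GV)$. On input $i$, compute $y_i=-\eta\sum_{j\prec i}Y_{ij}\tilde g_j$ and predict $w_i=\pi_W(y_i)$. Let $e_i$ be the unit vector along $y_i-w_i$, or zero if $y_i\in W$. Take a subgradient $g_i$ at $w_i$, and send
$$
\tilde g_i=g_i-\min\{0,\langle g_i,e_i\rangle\}\,e_i.
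$$

We have $\|\tilde g_i\|\le G$. We claim that $\langle g_i,w_i-u\rangle\le\langle\tilde g_i,y_i-u\rangle$ for all $u\in W$. This is immediate if $\langle g_i,e_i\rangle\ge0$. Otherwise it follows from $\tilde g_i\perp e_i$ and $\langle e_i,w_i-u\rangle\ge0$.

Let $s=\sum_i\tilde g_i$. The properties of $Y$ give
$$
\sum_i\langle\tilde g_i,y_i\rangle
=-\frac\eta2\sum_{i,j}Y_{ij}\langle\tilde g_i,\tilde g_j\rangle+\frac\eta2\sum_iY_{ii}\|\tilde g_i\|^2
\le-\frac\eta2\|s\|^2+\frac\eta2G^2V^2.
$$
Hence
$$
R(m)\le D\|s\|-\frac\eta2\|s\|^2+\frac\eta2G^2V^2\le DGV.
$$

For the lower bound, let $\Sigma$ attain the maximum. Draw $\gamma_1,\dots,\gamma_m\in\mathbb R^n$ so that the $n$ tuples $(\gamma_1[l],\dots,\gamma_m[l])$ are independent with law $N(0,\Sigma/n)$. Use the losses $G\langle z_i,w\rangle$, where $z_i=\gamma_i/\max\{1,\|\gamma_i\|\}$.

Each $z_i$ is symmetric and independent of $(z_j)_{j\prec i}$, so every algorithm has expected loss zero. The best fixed point has loss $-DG\|\sum_iz_i\|$. As $n\to\infty$, the Gram matrix of the $z_i$ tends to $\Sigma$ in probability. These vectors are bounded, so $\mathbb E\|\sum_iz_i\|\to V$. ∎

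## 7. Related Work

Our network model, and the idea of computing all gradients of a batch at one point, come from Dekel et al. (2012). Their analysis uses the independence of the inputs to reduce variance. For i.i.d. inputs their bound remains preferable, since its leading term depends only on the variance and is free of the latency.

Kanade et al. (2012) studied distributed prediction with expert advice on non-stochastic inputs. For two experts, they improved on the no-communication regret with sublinear communication by synchronizing during randomly chosen blocks. They also showed that an adaptive adversary rules this out. The use of random communication times against an oblivious adversary is thus theirs. Their regret bound exceeds the serial one by a polynomial factor in $k$.

Wan et al. (2022) obtained regret $O(T^{3/4})$ with $O(\sqrt T)$ communication rounds for convex losses, and $\tilde O(T^{2/3})$ with $\tilde O(T^{1/3})$ rounds for strongly convex losses. Their matching lower bounds are built around the communication times, which our algorithm hides. Their algorithms need neither smoothness nor projections. Patel et al. (2023) proved negative results for collaboration against adaptive adversaries. Yang, Yang, Jiang and Zhang (2026) and Yang, Li and Zhang (2026) study the complementary question of compressing each message.

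*Lazy* algorithms change their prediction rarely (Kalai and Vempala, 2005; Geulen et al., 2010; Sherman and Koren, 2021). They offer another way to save communication when a node can decide locally that a change is due. For Lipschitz convex losses and $m/b$ changes, Agarwal et al. (2024) obtain regret $\tilde O(\sqrt m+\sqrt n\,b)$ by sampling from a distribution defined by all past loss functions. That bound improves on plain mini-batching only when $n<m/b$. Our bound on a ball is dimension-free and uses only sums of gradients. Theorem 7(d) is analogous to the switching lower bound of Chen et al. (2020).

Several of our tools have familiar sources. The probe acts like the hint in optimistic online learning (Rakhlin and Sridharan, 2013), although we make no assumption that the sequence is predictable. Sampling one level and reweighting it follows randomized multilevel estimation (Rhee and Glynn, 2015), and dyadic sums are standard in continual counting (Dwork et al., 2010). Abernethy et al. (2008) used barriers to keep perturbed predictions feasible. Interlacing is due to Weinberger and Ordentlich (2002).

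For general networks, Cesa-Bianchi et al. (2020) bound the regret by independence and clique-cover numbers, and Hsieh et al. (2022) bound it in terms of delays. The quantity in Theorem 8 is a variant of the theta number of Lovász (1979). The modified gradient in its proof is due to Cutkosky (2020). We are not aware of an earlier exact characterization.

## 8. Conclusions and Further Research

Rare communication in smooth online prediction does not require stochastic inputs. With one random probe per batch, nearly the same batch sizes are admissible against an oblivious adversary as for i.i.d. data, and the leading constant is optimal. Latency behaves differently. It enters the leading term, and Theorem 8 gives its exact cost.

Several questions remain open. Our bounds for (1) differ by a factor of $O(\log^2m)$. Our lower bounds assume at least $b$ nodes, and smaller networks may do better by making local updates. For strongly convex losses, we bound only the expected regret, we allow predictions slightly outside $W$, and we do not know the optimal number of vector-sums. Finally, it would be useful to approach the value in Theorem 8 without knowing the schedule in advance.

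## Appendix A. Proofs of the Serial Bounds

**Proof of Theorem 1.** We follow Zinkevich (2003) and Hazan et al. (2007). Projection does not increase the distance to $u\in W$, so
$$
\langle\hat g_j,v_j-u\rangle\le\frac{\alpha_j}2\bigl(\|v_j-u\|^2-\|v_{j+1}-u\|^2\bigr)+\frac{\|\hat g_j\|^2}{2\alpha_j}.
$$
For (a), apply convexity, sum over $j$, and use $\|v_1-u\|\le D$. For (b), strong convexity lets us subtract $\frac{\lambda b_j}2\|v_j-u\|^2$ from the bound for batch $j$. Since $\alpha_j-\lambda b_j=\lambda m_{j-1}$, the distance terms telescope to a nonpositive number. ∎

For Theorem 2, write $\|x\|_v=\langle x,\nabla^2\phi(v)x\rangle^{1/2}$ for $v$ in the interior of $W$. We use three standard facts (Nesterov and Nemirovskii, 1994; Nesterov, 2004, Chapter 4).

1. If $\|x\|_v<1$, then $v+x\in W$.
2. We have $\phi(v+x)\ge\phi(v)+\langle\nabla\phi(v),x\rangle+\|x\|_v-\ln(1+\|x\|_v)$.
3. For $u\in W$ and $0\le t<1$, we have $\phi(v+t(u-v))\le\phi(v)-\nu\ln(1-t)$.

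**Proof of Theorem 2.** Clearly $0\preceq A_j\preceq I$. Every $t\ge0$ satisfies $t/(\alpha+\kappa t/2)^2\le1/(2\alpha\kappa)$. Applying this to the eigenvalues of $\nabla^2\phi(v_j)$ gives
$$
\|A_jg/\alpha\|_{v_j}\le\|g\|/\sqrt{2\alpha\kappa}. \tag{9}
$$
Together with fact 1, this proves the last claim of the theorem.

Define $\omega$ by $\omega(0)=0$ and $\omega'(r)=\min\{r,1\}/2$. This function is convex, it equals $r^2/4$ on $[0,1]$, and $\omega(r)\le r-\ln(1+r)$. Let $\Phi_j$ be the objective in (3). Since $\nabla\Phi_j(v_j)=0$, fact 2 gives
$$
\min\Phi_{j+1}-\min\Phi_j\ge\langle\hat g_j,v_j\rangle+\min_x\Bigl\{\langle\hat g_j,x\rangle+\frac\alpha2\|x\|^2+\kappa\,\omega(\|x\|_{v_j})\Bigr\}.
$$
By (9), the point $x=-A_j\hat g_j/\alpha$ has $\|x\|_{v_j}\le1$. The convex function in braces therefore has zero gradient there, and its minimum is $-\langle\hat g_j,A_j\hat g_j\rangle/(2\alpha)$.

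Sum over $j$, and bound the final minimum by the value at $u'=u+(v_1-u)/m$. By fact 3,
$$
\sum_j\langle\hat g_j,v_j-u'\rangle\le\frac{\alpha D^2}2+\kappa\nu\ln m+\sum_j\frac{\langle\hat g_j,A_j\hat g_j\rangle}{2\alpha}.
$$
Replacing $u'$ by $u$ costs at most $mG\cdot2D/m=2DG$. Convexity of the losses now gives (2). ∎

## Appendix B. High-Probability Bounds

Although the probes are importance-weighted, Theorem 4 has a high-probability version. We obtain it by running the algorithm with a larger smoothness parameter.

**Theorem 9.** *Let $b=2^H\ge2$ divide $m$, let $\delta\in(0,1)$, and put $r=\sqrt{\ln(1/\delta)}$. Assume that $DLbH\le4G\sqrt m$ and $br\le2\sqrt m$. Run the algorithm of Theorem 4 with $L'=L+4Gr/(DH)$ in place of $L$. With probability at least $1-\delta$, the regret exceeds the right side of (8) by at most $3DGbHr$.*

**Proof.** For batch $j$, define
$$
X_j=\sum_{i\in B_j}\Bigl(\langle g_i,\Delta_i\rangle+\frac L2\|\Delta_i\|^2\Bigr),\qquad U_j=\sum_{i\in B_j}\|\Delta_i\|^2.
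$$
The variables $X_j$ are independent, because the anchors are deterministic. In each batch, at most $b/2$ of the $\Delta_i$ are nonzero, and each has norm at most $DbH/(2\sqrt m)$. In particular, $\frac L2\|\Delta_i\|\le G$. It follows that
$$
|X_j|\le\frac{DGb^2H}{2\sqrt m}\qquad\text{and}\qquad X_j^2\le2bG^2U_j.
$$

Let $\theta=r/(DGbH)$. Then $\theta|X_j|\le1$ and $L'=L+4\theta bG^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$
\frac1\theta\ln\mathbb E\,e^{\theta X_j}\le\mathbb E\bigl[X_j+2\theta bG^2U_j\bigr]
=\mathbb E\sum_{i\in B_j}\Bigl(\langle g_i,\Delta_i\rangle+\frac{L'}2\|\Delta_i\|^2\Bigr).
$$
The right side is bounded by (7), applied with $L'$. By Markov's inequality, with probability at least $1-\delta$, the sum $\sum_jX_j$ exceeds the sum of these bounds by at most $r^2/\theta=DGbHr$.

The rest of the proofs of Theorems 3 and 4 is unchanged. Replacing $L$ by $L'$ in (8) adds a further $2DGbHr$. ∎

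A high-probability version of Theorem 6 follows by applying Theorem 9 to each instance with confidence parameter $\delta/c$.

## References

- J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*, 2008.
- N. Agarwal, S. Kale, K. Singh and A. Thakurta. Improved differentially private and lazy online convex optimization. *ICML*, 2024.
- N. Cesa-Bianchi, T. Cesari and C. Monteleoni. Cooperative online learning: Keeping your neighbors updated. *ALT*, 2020.
- L. Chen, Q. Yu, H. Lawrence and A. Karbasi. Minimax regret of switching-constrained online convex optimization: No phase transition. *NeurIPS*, 2020.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- O. Dekel, R. Gilad-Bachrach, O. Shamir and L. Xiao. Optimal distributed online prediction using mini-batches. *JMLR*, 13:165–202, 2012.
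- C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- S. Geulen, B. Vöcking and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.
- Y.-G. Hsieh, F. Iutzeler, J. Malick and P. Mertikopoulos. Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism. *JMLR*, 23, 2022.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.
- V. Kanade, Z. Liu and B. Radunović. Distributed non-stochastic experts. *NIPS*, 2012.
- J. Langford, A. Smola and M. Zinkevich. Slow learners are fast. *NIPS*, 2009.
- L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1979.
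- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- K. K. Patel, L. Wang, A. Saha and N. Srebro. Federated online and bandit convex optimization. *ICML*, 2023.
- A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.
- U. Sherman and T. Koren. Lazy OCO: Online convex optimization on a switching budget. *COLT*, 2021.
- Y. Wan, G. Wang, W.-W. Tu and L. Zhang. Projection-free distributed online learning with sublinear communication complexity. *JMLR*, 23, 2022.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48, 2002.
- S. Yang, D.-Y. Li and L. Zhang. Distributed online convex optimization with compressed communication: Optimal regret and applications. arXiv:2604.09276, 2026.
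- S. Yang, W. Yang, W. Jiang and L. Zhang. Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds. arXiv:2601.04907, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
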